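\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EXPSPACE}{\ensuremath{\mathsf{EXPSPACE}}}
\DeclareMathOperator{\Opt}{OPT}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Existence and Complexity of Equilibria in\\ Atomic Splittable Flow Over Time Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an atomic splittable flow over time game, each of finitely many players steers a stream of flow through a network of
first-in-first-out queues and wants as much of it as possible to arrive by a deadline. Adamik and Sering introduced
these games, proved that equilibria exist on parallel edges if the players see the current exit times, and asked what
happens in other networks. We show that pure $\epsilon$-equilibria exist for every $\epsilon>0$, in every network and for
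arbitrary origins and destinations, if the players receive sufficiently frequent counts of each player's flow on each
edge. With a common origin and destination, such an equilibrium can realize a maximum flow over time and can be found in
polynomial time. Exact equilibria may fail to exist even then, under any information, as long as strategies cannot react
instantly. Our main result concerns games with several origins. On acyclic networks with data in binary, approximating
the payoffs of some $\epsilon$-equilibrium is \EXPSPACE-complete. It is hard already for two players with a common
destination and for $\epsilon$ a constant fraction of the largest total payoff. In the original model with exit times,
deciding whether a Nash equilibrium exists is \EXPSPACE-hard for two players with separate origins and destinations on
an acyclic network.
\end{abstract}

\section{Introduction}

When a few large operators route traffic through a static network, the resulting \emph{atomic splittable routing game}
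is well understood. It has a pure Nash equilibrium under the usual convexity assumptions~\cite{Rosen}, and for
player-specific affine costs it is $\mathsf{PPAD}$-complete to compute one~\cite{KW}. There is also a rich theory of
traffic that takes time to travel and queues at bottlenecks, provided that every particle decides for itself. Its
equilibria are the \emph{Nash flows over time}~\cite{KS,CCL}.

Adamik and Sering~\cite{AS} joined the two settings in order to model competing navigation providers. In their
\emph{atomic splittable flow over time games} a player may revise her routing while the game is running, so the game
depends on what she observes. If she only sees a clock, two parallel edges are enough to rule out an equilibrium. If she
also sees the current exit times of the edges, parallel-edge networks always have equilibria, and these are optimal.
Adamik and Sering ask which information leads to equilibria in general, propose to identify the networks that have
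equilibria with exit times, and suggest that a common origin and destination may be needed.

We show that traffic counts give approximate equilibria in all games, with no assumption on origins and destinations.
A common origin and destination matter instead for computation. With them, an optimal approximate equilibrium can be
found in polynomial time. With a second origin, the problem is complete for exponential space on acyclic networks. By the
space hierarchy theorem it therefore has no algorithm that runs in polynomial time, or even in polynomial space, and
this conclusion needs no complexity assumption.

\paragraph{Related work.}
We know of no published result on equilibrium existence in these games beyond~\cite{AS}, and of none on their
complexity. The closest lower bounds concern indivisible packets in first-in-first-out (FIFO) queues. There, Ismaili
showed that deciding the existence of a pure equilibrium is $\Sigma_2^p$-complete~\cite{Ism17}, and that computing a
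subgame perfect equilibrium of the sequential game is $\mathsf{PSPACE}$-hard~\cite{Ism18}. Like the first of these
proofs, our proof for exit times switches a small game without an equilibrium on or off. Bertrand et al.~\cite{BMSS} give
an exponential-space algorithm for a constrained equilibrium problem in dynamic congestion games whose number of players
is written in binary. Our lower bounds need only two players, and their flow is arbitrarily divisible.

Our existence proof uses two ideas from differential games: punishing the first player who
deviates~\cite{Kon,BCR}, and steering a system along a simulated \emph{guide}~\cite{KrS}. Averboukh~\cite{Ave} uses
guides to construct Nash equilibria. In our setting the guide is a play of a finite game, and it is followed by a greedy
rule at each node. For symmetric games we use that an imitator cannot be beaten, an idea studied for repeated games by
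Duersch et al.~\cite{DOS}.

\paragraph{Contribution and overview.}
Section~\ref{sec:model} defines the games and the information models. In Section~\ref{sec:counts} the players see
player-specific counts every $\Delta$ time units. We show that every game then has a pure $C\Delta$-equilibrium, where
$C$ depends only on the game (and may be exponentially large). With a common origin and destination, such an equilibrium
can be chosen optimal. An example shows that the error cannot be removed by providing more information, unless strategies
react instantly. Section~\ref{sec:complexity} proves the main result: approximating the payoffs of an approximate
equilibrium is \EXPSPACE-complete on acyclic networks. Section~\ref{sec:exit} returns to exit times and shows that
deciding whether an exact equilibrium exists is \EXPSPACE-hard. Both lower bounds use capacities and transit times of
exponential magnitude, written in binary. Section~\ref{sec:final} lists open problems.

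\section{Games and Information}\label{sec:model}

\paragraph{Game setting.}
We use the model of~\cite{AS}. A network is a directed graph $(V,E)$ with $m$ edges, transit times $\tau_e>0$ and
capacities $\nu_e>0$. Each player $j\in\{1,\dots,n\}$ has an origin $s_j$, a destination $t_j\ne s_j$ and a supply rate
$d_j>0$, at which her flow appears at $s_j$ from time $0$ on. Her \emph{payoff} $\rho_j$ is the volume of her flow that
reaches $t_j$ by the time horizon $H$.

\paragraph{Flow dynamics.}
Let $F^+_{e,j}(\theta)$ and $F^-_{e,j}(\theta)$ be the volumes of player $j$ that have entered and left edge $e$ by time
$\theta$, and let $F^\pm_e=\sum_jF^\pm_{e,j}$. Nothing leaves $e$ before time $\tau_e$. Queues work at capacity and in
FIFO order, which in integrated form reads
\begin{align}
F_e^-(\theta+\tau_e)&=\min_{0\le\xi\le\theta}\big(F^+_e(\xi)+\nu_e(\theta-\xi)\big),\label{eq:queue}\\
F^-_{e,j}(\theta+\tau_e)&=F^+_{e,j}(\phi)\quad\text{for any $\phi\in[0,\theta]$ with }F_e^+(\phi)=F_e^-(\theta+\tau_e).
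\label{eq:fifo}
\end{align}
The queue length is $z_e(\theta)=F_e^+(\theta)-F_e^-(\theta+\tau_e)$. The \emph{exit time}
$T_e(\theta)=\theta+z_e(\theta)/\nu_e+\tau_e$ is continuous and non-decreasing.

Flow of player $j$ leaves the network at $t_j$. It is lost at any other node without outgoing edges (one may equally
attach an edge of transit time $H$ there). At all remaining nodes it moves on immediately, in \emph{splitting ratios}
chosen by $j$. Every flow rate is at most $R=\sum_e\nu_e+\sum_jd_j$.

\paragraph{Strategies.}
A strategy maps the information available at time $\theta$ to splitting ratios. The first two of the following models are
those of~\cite{AS}.
\begin{itemize}
\item \emph{Temporal information.} The ratios are measurable functions of $\theta$.
\item \emph{Exit times.} The ratios are \emph{right-Lipschitz} functions $g$ of $I=(\theta,(T_e(\theta))_{e\in E})$. This
means that for each $I$ we have $|g(I+x)-g(I)|=O(\|x\|)$ as $x\to0$ through non-negative vectors.
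\item \emph{Counts with period $\Delta$.} During \emph{round} $k$, the interval $[k\Delta,(k+1)\Delta)$, the ratios
depend measurably on $\theta$ and arbitrarily on the counts $F^+_{e,j}(l\Delta)$ for all $e$, $j$ and $l\le k$.
\end{itemize}
With counts, every strategy profile determines a unique flow. Indeed, on a subinterval of a round that is shorter than
$\min_e\tau_e$, both the ratios and the arrivals at the nodes are fixed by the past. A profile is an
\emph{$\epsilon$-equilibrium} if no player gains more than $\epsilon$ by changing her strategy, and a \emph{Nash
equilibrium} if this holds for $\epsilon=0$. All strategies are pure.

A \emph{schedule} is a strategy that depends only on $\theta$ and is constant on each of finitely many intervals
$[a,b)$. Schedules are available in all three models, and we assume this of any other model as well. In a two-player
game, a strategy is \emph{admissible} if it determines exactly one flow on every interval $[0,a)$ against every schedule.
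We require equilibrium strategies to be admissible, so that deviations to schedules have well-defined outcomes. This is
automatic for temporal information and for counts. For exit times it is the content of~\cite[Theorem~2]{AS}; we verify it
directly for the strategy that we construct.

We use one observation repeatedly. Suppose that a player changes her ratios finitely often, each time on the basis of the
entire flow so far. Against a fixed admissible strategy she can work out these changes in advance, one after the other.
So she obtains the same flow with a schedule, and \emph{such behavior is available as a deviation in every model}.

\section{Information on Counts}\label{sec:counts}

Let $\ell=|V|$ if the network is acyclic and $\ell=\lceil H/\min_e\tau_e\rceil$ otherwise. Put $C=(6mn)^{\ell+1}R$.

\paragraph{Existence in general networks.}
\begin{theorem}\label{thm:exist}
For every $\Delta>0$, every atomic splittable flow over time game with counts of period $\Delta$ has a
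$C\Delta$-equilibrium.
\end{theorem}

The idea is to let the players move one after another in an auxiliary finite game, which has a pure equilibrium. In the
real game they follow its play. If someone deviates, the others translate her flow into moves of the finite game and copy
their own equilibrium replies back into the network. Two lemmas keep the real and the simulated flow close. The first is
a quantitative form of the continuity of network loading; cf.~\cite{CCL}.

\begin{lemma}\label{lem:edge}
If two flows satisfy $|F^+_{e,j}-\hat F^+_{e,j}|\le\beta$ on $[0,\theta]$ for all $j$, then
$|F^-_{e,j}-\hat F^-_{e,j}|\le3n\beta$ on $[0,\theta+\tau_e]$ for all $j$.
\end{lemma}
\begin{proof}
Fix a time in $[\tau_e,\theta+\tau_e]$, and let $\phi$ and $\hat\phi$ be the corresponding entry times
in~\eqref{eq:fifo}. The total inflows differ by at most $n\beta$, and by~\eqref{eq:queue} so do the total outflows. Thus
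$|F_e^+(\phi)-\hat F_e^+(\hat\phi)|\le n\beta$, which gives $|F_e^+(\phi)-F_e^+(\hat\phi)|\le2n\beta$. All $F^+_{e,j}$
are non-decreasing, so the last bound holds for each of them. Hence
$|F^+_{e,j}(\phi)-\hat F^+_{e,j}(\hat\phi)|\le2n\beta+\beta$.
\end{proof}

Let $A$ be the set of edges leaving a node. For $e\in A$, let $X_e$ and $Y_e$ be non-decreasing $R$-Lipschitz functions
that vanish at $0$. We say that $X$ \emph{chases} $Y$ if, in every round $k$, the function $X_e$ is constant unless $e$
minimizes $X_e(k\Delta)-Y_e(k\Delta)$ over $A$.

\begin{lemma}\label{lem:chase}
If $X$ chases $Y$ and $|\sum_{e\in A}(X_e-Y_e)|\le b$ on $[0,\theta]$, then $|X_e-Y_e|\le2b+mR\Delta$ on $[0,\theta]$
for all $e\in A$.
\end{lemma}
\begin{proof}
We claim that $X_e(\xi)-Y_e(\xi)\le b/|A|+R\Delta$ for $\xi\le\theta$. Let $k$ be the last round with $k\Delta\le\xi$ in
which $e$ is a minimizer; if there is none, then $X_e(\xi)=0$. At time $k\Delta$ the difference is at most the average
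over $A$, hence at most $b/|A|$. Since then $X_e$ has grown by at most $R\Delta$, and $Y_e$ has not decreased. This proves
the claim. It also gives $Y_e-X_e\le b+\sum_{e'\ne e}(X_{e'}-Y_{e'})\le2b+mR\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Consider the following finite game with perfect information. In each round, players $1,\dots,n$ move in this order. A
move selects, at each node where the player forwards flow, one edge that takes all her flow during the round. A play
determines a flow and thereby payoffs. Backward induction~\cite{Kuhn} yields a pure Nash equilibrium $\sigma$. Let $\pi$
be its play and $\rho^*$ its payoff vector.

In the real game, everybody follows $\pi$ until the counts show that some player has sent flow into an edge that $\pi$
did not prescribe. Let $k_0$ be the first round in which this happens, and let $j$ be the smallest such player. All
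players $i\ne j$ then maintain the same \emph{guide}, which is a play of the finite game with flow $\hat F$. It agrees
with $\pi$ up to and including round $k_0$. In each later round they proceed as follows.
\begin{itemize}
\item The guide move of $j$ is chosen so that $\hat F^+_{\cdot,j}$ chases her real counts $F^+_{\cdot,j}$ at every node.
Ties are broken in a fixed order.
\item The guide move of each $i\ne j$ is given by $\sigma_i$.
\item Each $i\neq j$ routes her real flow so that $F^+_{\cdot,i}$ chases $\hat F^+_{\cdot,i}$ at every node.
\end{itemize}
All of this uses only counts that are known when the round begins.

If nobody deviates, the payoffs are $\rho^*$. Suppose that only $j$ deviates. If she is never detected, the flow is
unchanged. Otherwise, all players except $j$ follow $\sigma$ throughout the guide, so her guide payoff satisfies
$\hat\rho_j\le\rho_j^*$. The two flows agree up to time $k_0\Delta$. Hence all edges are minimizers in the rounds up to
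$k_0$, and the chasing conditions hold in every round.

Let $\beta_v(\theta)$ be the maximum of $|F^+_{e,i}-\hat F^+_{e,i}|$ over $[0,\theta]$, all players $i$ and all edges $e$
leaving $v$, with $\beta_v(\theta)=0$ for $\theta\le0$. Lemma~\ref{lem:edge} bounds the difference of a player's arrivals
at $v$. Flow conservation and Lemma~\ref{lem:chase} then give
\begin{equation}\label{eq:rec}
\beta_v(\theta)\le6mn\max_{e=uv}\beta_u(\theta-\tau_e)+mR\Delta,
\end{equation}
where an empty maximum is $0$. This recursion ends after at most $\ell$ steps, so $\beta_v(H)\le(6mn)^\ell R\Delta$.
Applying Lemma~\ref{lem:edge} to the edges entering $t_j$ yields $\rho_j\le\hat\rho_j+C\Delta\le\rho^*_j+C\Delta$.
\end{proof}

The proof assumes nothing about how the deviating player chooses her flow. The bound therefore remains valid if she is
better informed or faster than the others.

\paragraph{Symmetric games.}
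Now let all players have the same origin $s$ and destination $t$. Put $D=\sum_jd_j$ and $\lambda_j=d_j/D$. Let $\Opt$ be
the value of a maximum flow over time with inflow rate at most $D$, where waiting is allowed. It bounds the total payoff.
By Ford and Fulkerson~\cite{FF} (see~\cite{FT} for continuous time), $\Opt$ is the maximum of $H|x|-\sum_e\tau_ex_e$ over
all static $s$-$t$ flows $x\le\nu$ of value $|x|\le D$.

\begin{theorem}\label{thm:sym}
In a game with a common origin, a common destination and counts of period $\Delta$, one can compute in polynomial time a
$C\Delta$-equilibrium with payoffs $\lambda_j\Opt$. Moreover, no coalition can raise its total payoff by more than
$C\Delta$.
\end{theorem}
\begin{proof}
We may assume $\Opt>0$. Compute an optimal static flow $x$. Its support is acyclic because transit times are positive.
Suppose that all flow is split in proportion to $x$ at every node. If the supply rate were $|x|$, the rate on each edge
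$e$ would be at most $x_e$. No queue would form, and at most $\sum_e\tau_ex_e$ would be under way at time $H$, so $\Opt$
would arrive. By~\eqref{eq:queue}, raising the supply rate to $D$ decreases no cumulative flow. So these ratios deliver
$\Opt$.

Player $i$ acts as follows at each node and in each round $k$. If the numbers
$F^+_{e,i}(k\Delta)-\lambda_iF^+_e(k\Delta)$ agree on all outgoing edges, she splits in proportion to $x$ (arbitrarily
outside its support). Otherwise she uses an edge on which this number is smallest. If all players do so, these numbers
stay $0$ and the payoffs are $\lambda_i\Opt$.

Whatever the others do, $F^+_{\cdot,i}$ chases $\lambda_iF^+$. By~\eqref{eq:fifo}, the difference
$F^-_{e,i}-\lambda_iF^-_e$ at time $\theta+\tau_e$ equals $F^+_{e,i}-\lambda_iF^+_e$ at some time $\phi\le\theta$. The
supplies contribute $d_i\theta-\lambda_iD\theta=0$. By Lemma~\ref{lem:chase}, the differences therefore
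obey~\eqref{eq:rec}, and summing over the edges entering $t$ gives
\begin{equation}\label{eq:imitate}
\Big|\rho_i-\lambda_i\sum_j\rho_j\Big|\le C\Delta/n .
\end{equation}
Sum~\eqref{eq:imitate} over the players outside a deviating coalition $P'$. This shows that the coalition receives at
most $\sum_{j\in P'}\lambda_j\Opt+C\Delta$.
\end{proof}

\paragraph{Exact equilibria.}
A strategy has \emph{no instant reaction} if the following holds: whenever two flows that it produces agree up to some
time $a$, the difference between its ratios in the two flows tends to $0$ as $\theta\downarrow a$. All strategies in our
three models have this property. For exit times this follows because $T$ is continuous and non-decreasing.

\begin{theorem}\label{thm:noexact}
There is a two-player game with a common origin and destination in which no pair of admissible strategies without instant
reaction is a Nash equilibrium, whatever information they use.
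\end{theorem}

The larger player keeps some flow in reserve, chooses an edge on which her opponent does not follow her completely, and
then uses the reserve to fill the other edge.

\begin{proof}
Let $d_1=0.9$, $d_2=0.1$ and $H=105$. The edges are as follows, for $i=1,2$.
\[
\begin{array}{c|ccccc}
 & su & uv_i & sv_i & e_i=v_iw & wt\\\hline
\tau & 2&1&3&1&1\\
\nu & 0.8&1&1&0.01&0.01
\end{array}
\]
We call real time $\theta+2$ at $u$, and real time $\theta+3$ at $v_i$, \emph{local time} $\theta$. Under any routing, at
least $0.8\,\theta$ has reached $\{v_1,v_2\}$ by local time $\theta$. By~\eqref{eq:queue}, at least $0.01\,\theta$ has
reached $w$ by real time $\theta+4$. So exactly the first unit of flow to reach $w$ arrives in time, and
$\rho_1+\rho_2=1$. By~\eqref{eq:imitate}, player~2 has deviations worth $0.1-C\Delta$ for every $\Delta$. In an
equilibrium, therefore, $\rho_1\le0.9$. We show that player~1 can get more.

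Until time $0.1$ she splits evenly between $sv_1$ and $sv_2$. Then she uses $su$ until the time $a$ at which a total of
$0.72$ has entered it since time $0.1$. We have $0.82\le a\le0.9$, and flow entering $su$ at time $a$ leaves its queue at
time $1$. From time $a$ on she uses a single edge $sv_i$. Since player~2 has no instant reaction, she cannot send all her
flow of $[a,1)$ into that same edge for both choices of $i$. By symmetry, assume that for $i=1$ she sends a volume
$\gamma>0$ elsewhere, and let player~1 choose $i=1$. At $u$, which no flow reaches before real time $2$, player~1 uses
$uv_2$ until the local time at which $e_2$ has received $1/2$, and $uv_1$ afterwards. This change occurs by local time
$a$, since at least $0.9\cdot0.8\cdot0.72>1/2$ of her flow passes $u$ by then.

Her initial flow keeps $e_1$ and $e_2$ busy until local time $4.5$, and by then both have received $1/2$. So the first
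half unit on each $e_i$ is exactly the flow that arrives in time. This includes all her flow on $e_2$. Consider the unit
of flow that leaves $s$ by time $1$. One half of it is the first half unit on $e_2$. At local time $1$, a further $\gamma$
is behind this half unit or still on $su$, whereas all of player~1's part has reached $e_1$ or $e_2$. Thus $e_1$ has
received at most $1/2-\gamma$. Its inflow rate is at most $2$, so all her flow that leaves $s$ by time $1+\gamma/2$
arrives in time. Her payoff exceeds $0.9$.
\end{proof}

\section{Complexity of Equilibria}\label{sec:complexity}

The problem \textsc{Equilibrium Payoffs} has as input a game with rational data and a rational $\epsilon>0$, all in
binary. The task is to output a period $\Delta$ and a vector that is within $\epsilon$, in each coordinate, of the payoffs
of some $\epsilon$-equilibrium with counts of period $\Delta$. A solution exists by Theorem~\ref{thm:exist}. Any
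equilibrium may be chosen, and its strategies need not be written down.

\begin{theorem}\label{thm:main}
On acyclic networks, \textsc{Equilibrium Payoffs} is \EXPSPACE-complete: it can be solved in exponential space, and every
language in \EXPSPACE{} can be decided in polynomial time from a solution of one instance. Hardness holds for two players
with a common destination and for $\epsilon$ at least a fifth of the largest possible total payoff.
\end{theorem}

The reduction has to do without passive traffic, since every particle belongs to one of the two players and may take any
edge that it reaches. We encode a number as the players' shares in the first $c$ units that pass a bottleneck. We then
build modules in which \emph{either} player can secure the intended share, whatever her opponent does. Finally, we let
the players write exponentially many bits onto long edges, and we read one of these bits by placing a computed volume of
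flow in front of them.

\paragraph{The formula game.}
An instance consists of a power of two $N\geq2$, written in binary, and a Boolean circuit $\Phi$. The circuit maps a
clause number $k$ and a position $l$ to a pair $(i,\beta)\in\{0,\dots,N-1\}\times\{0,1\}$. The players choose bits
$x_0,\dots,x_{N-1}$ in this order, player~1 those with even index and player~2 those with odd index. Then player~2
chooses $k$, and player~1 chooses $l$. Player~1 wins if $x_i=\beta$ for $(i,\beta)=\Phi(k,l)$.

Determining the winner is \EXPSPACE-hard, by the following standard argument. Every language in \EXPSPACE{} is accepted
by an alternating Turing machine in exponential time~\cite{CKS}, and we may assume that existential and universal binary
choices alternate. Cook's construction~\cite{Cook} expresses acceptance by a 3-CNF formula in the choice bits and further
existential variables. Player~1 sets the latter at the end, interleaved with dummy bits of player~2. The formula has
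exponential size, but the $l$th literal of its $k$th clause is computable in polynomial time, which gives $\Phi$. We fix
an instance and put $\delta=1/(256N)$.

\paragraph{Gates.}
The network has two origins without incoming edges, and \emph{gates} $g=1,\dots,L$ with integer \emph{sizes} $c_g\ge1$.
Let $\bar c=\max_gc_g$. With a small power of two $\eta$, which is fixed below, put
\[
S=32N\bar c,\qquad\Lambda=S\bar c/\eta,\qquad a_g=\Lambda^{2g},\qquad b_g=\Lambda^{2g+1}.
\]
\begin{itemize}
\item Gate $g$ is an edge with its own two end nodes, transit time $1$ and capacity $c_g/b_g$.
\item A \emph{wire} from $g$ to a gate $g'>g$ joins the head of $g$ to the tail of $g'$. It has transit time $a_{g'}-b_g$
and the capacity of $g$, so it never has a queue. At most four wires enter a gate.
\item A gate may be \emph{fed} by one player $j$. This means that an edge of transit time $a_g$ and capacity $\mu$ joins
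$s_j$ to its tail. The rate $\mu\ge1/(16N)$ is fixed below.
\end{itemize}
The supply $d_j$ is the total capacity of the edges leaving $s_j$. The \emph{load} of $g$ is the flow that reaches its
head by time $b_g$. It has volume at most $c_g$, and it is exactly the flow that can traverse a wire to $g'$ by time
$a_{g'}$. A player's \emph{share} in $g$ is her volume in the load divided by $c_g$.

We give instructions to both players, but in the analysis only one of them, the \emph{obedient} player, follows them. Her
opponent is arbitrary. The first instruction is to send flow at the capacity rate into every edge leaving the origin.

\begin{lemma}\label{lem:gate}
The following holds for every gate $g$.
\begin{enumerate}
\item If by some time $\theta\le a_g+S$ the obedient player has sent at least $x$ into $g$ and her opponent at most $y$,
then her volume in the load is at least $\min\{x,c_g-y\}-\eta$.
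\item At most $4\eta$ reaches $g$ through wires during $(a_g,a_g+S]$.
\item If $g$ is fed by the obedient player, and her opponent reaches $g$ only through wires and has sent at most $y$ by
time $a_g$, then her volume in the load is at least $c_g-y-5\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $(c_g/b_g)(b_g-1-\theta)\ge c_g-2c_g/\Lambda\ge c_g-\eta$. By~\eqref{eq:queue} and~\eqref{eq:fifo}, the load thus
contains all the flow that entered by time $\theta$, or at least the first $c_g-\eta$ units of it. This gives~(i). A wire
has capacity at most $\bar c/\Lambda=\eta/S$, which gives~(ii). For~(iii), apply (i) and (ii) at time
$a_g+c_g/\mu\le a_g+S$.
\end{proof}

Each of the modules below guarantees output shares that are non-decreasing $2$-Lipschitz functions of the input shares,
up to an error $O(\eta)$ with an absolute constant. By induction over the modules, these errors lower the final share by
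at most $2^L\cdot O(\eta)$. The gates and their sizes will not depend on $\eta$, so we can choose
$\eta=\delta\,2^{-L-O(1)}$ to keep this loss below $\delta$. \emph{From now on we omit the terms $O(\eta)$.}

\paragraph{Basic modules.}
A \emph{signal} is a gate that serves as input to at most one module. Below, the inputs have size $c$, and the obedient
player has shares at least $p$ and $q$ in them. Unless stated otherwise, Lemma~\ref{lem:gate}(i) is applied with
$\theta=a_g$, when the feeding edge has not yet delivered anything.

\emph{Constant.} This is a gate of size $1$ without incoming wires, fed by player $j$. If $j$ is obedient, her share
is~$1$.

\emph{Copy.} The input is wired to two gates of size $c$, one fed by each player. Each player sends her flow to the gate
fed by her opponent. The opponent has at most $(1-p)c$ in the input load. By (i) and (iii), the obedient player has share
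at least $p$ in both gates.

\emph{Mean.} Two inputs are wired to an unfed gate of size $2c$. By (i), her share is at least $(p+q)/2$.

\emph{Amplifier.} A \emph{stage} for player $j$ consists of four gates of size $c$, all fed by $j$, and a
\emph{collector} of size $c'$, fed by the other player. The input and the four gates are wired in series, and each of the
four is also wired to the collector. Player $j$ leaves each of the four gates towards the collector. The other player
stays in the series until its end. Suppose that the obedient player has volume at least $x$ in the input load. We claim
that her volume in the collector is at least
\begin{equation}\label{eq:stage}
\min\{4x,\;c'-(c-x)\}\ \text{ if she is $j$},\qquad\quad c'-4(c-x)\ \text{ otherwise.}
\end{equation}
Let her be $j$. By (iii), the opponent's volume in the load of each of the four gates is at most what the opponent sent
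into it from the previous load. So $j$ has at least $x$ in each of these loads, and the opponent sends at most $c-x$ to
the collector from all four together. Now apply (i). If she is not $j$, then by (i) she keeps at least $x$ in all four
loads. So $j$ sends at most $4(c-x)$ to the collector, and (iii) applies.

The amplifier is a stage for player~1 from size $c$ to size $3c$, followed by a stage for player~2 from size $3c$ to size
$8c$. By~\eqref{eq:stage}, the first stage leaves an obedient player~1 with $c\min\{4p,2+p\}$ and an obedient player~2
with $c(4p-1)$. In both cases the second stage leaves $c\min\{16p-4,4+4p\}$. The output share is therefore at least
\[
\min\{2p-\tfrac12,\;\tfrac12(1+p)\}.
\]
This map doubles $p-1/2$ while $p\le2/3$, and it halves $1-p$ afterwards. A chain of $2\log_2(1/\delta)$ amplifiers thus
turns a share of at least $1/2+\delta$ into a share of at least $1-\delta$. We call this \emph{sharpening}.

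The sizes of all signals are powers of two. A copy followed by a mean doubles the size and preserves the guaranteed share,
so we can equalize sizes whenever this is needed. Doing so does not raise the largest size, and every other module raises
it by at most a factor of $8$. Polynomially many modules therefore need only polynomially many gates.

\paragraph{Logic and numbers.}
A signal \emph{carries} $q\in[0,1]$ if the obedient player's share is at least $q-\delta$ when she is player~1, and at
least $1-q-\delta$ when she is player~2. In particular, every signal carries some bit, namely $0$ in the first case and
$1$ in the second. The mean of signals carrying $q$ and $q'$ carries $(q+q')/2$. Given signals that carry the binary
digits of a number in $[0,1)$, we obtain a signal that carries the number itself: start with the constant $0$ and take
means with the digits, from the last to the first.

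To compute \textsc{and} of two bits, take their mean, take the mean of the result with the constant $1/4$, and sharpen.
Before sharpening, the value is $5/8$ if both bits are $1$ and at most $3/8$ otherwise. The constant $3/4$ gives
\textsc{or}. By De Morgan's laws we can thus evaluate any Boolean circuit, provided that we have signals for its input
bits and their negations.

\paragraph{Switches.}
A \emph{switch} of player $j$ is a gate of size $3$, fed by $j$. It is wired to two gates of size $4$, called
\emph{rails} $0$ and $1$, which are fed by her opponent. An obedient $j$ chooses a bit $\beta$ by sending her flow to rail
$\beta$, where she then has share at least $3/4$. An obedient opponent \emph{reads} the bit as $\beta=1$ if at least $3/2$
of the load was sent to rail~$1$, and as $\beta=0$ otherwise. Rail $1-\beta$ then receives at most $3/2$ of the load, so
by (iii) she has share at least $5/8$ there. After sharpening, one rail carries $\beta$ and the other carries $1-\beta$;
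which is which depends only on $j$.

We use one switch for each bit of $k$ and of $l$. The gates of player~2's switches come first in the order, then those of
player~1's switches, and then all others. We now have signals for every bit that can be computed from $(k,l)$ in
polynomial time.

\paragraph{Tapes.}
For each player $j$ we add a node $w_j$ and an edge $s_jw_j$. For $\beta\in\{0,1\}$ we add a node $y_{j,\beta}$ and an
edge $w_jy_{j,\beta}$. These edges have transit time $1$ and capacity $2\mu$. The opponent's origin is joined to
$y_{j,\beta}$ by an edge of transit time $2$ and capacity $\mu$. Finally, \emph{tape} $(j,\beta)$ is an edge from
$y_{j,\beta}$ to the tail of a gate $g$ described below, with transit time $a_g-2$ and capacity $\mu$.

We call real time $\xi+1$ at $w_j$, and real time $\xi+2$ at $y_{j,\beta}$, \emph{tape time} $\xi$. Let
$W_{j,\beta}(\xi)$ be the volume of player $j$ that has entered the tape by then. Then
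$W_{j,0}(\xi)+W_{j,1}(\xi)\le2\mu\xi$. Her opponent has put at most $\mu\xi$ on each of the two tapes, and exactly
$\mu\xi$ if the opponent is obedient. Put $h_i=8i+3$.

An obedient $j$ splits evenly at $w_j$, except when she writes one of her bits $x_i$. She then uses only tape $(j,x_i)$
during the tape times $[8i,8i+2)$, and only the other tape during $[8i+2,8i+4)$. Hence
\begin{equation}\label{eq:write}
W_{j,x_i}(h_i-1)=\mu(h_i+1).
\end{equation}
An obedient opponent reads $x_i=1$ if $W_{j,1}(h_i)\ge\mu h_i$, and $x_i=0$ otherwise. In both cases
\begin{equation}\label{eq:read}
W_{j,1-x_i}(h_i)\le\mu h_i.
\end{equation}
She reads $x_i$ at real time $8i+5$, and the writing of $x_{i+1}$ starts at real time $8i+9$. All $N$ bits are fixed
before time $a_1$. So the obedient player can follow any strategy of the formula game against the moves that she reads.

\paragraph{Probes.}
Each tape ends in a \emph{probe}. We describe it for tape $(1,\beta)$; for player~2's tapes the roles of the players are
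exchanged. Let $i$ be the index in $\Phi(k,l)$, and suppose that $x_i$ belongs to player~1.

The input is an \emph{address} signal that carries $p=h_i/(8N)$. We give the address signals of all four probes the same
size $c$ and set $\mu=c/(16N)$, so that $\mu h_i=pc/2$. The address is wired to a middle gate of size $c$, fed by
player~2. The address and the middle gate are both wired to an unfed gate $g$ of size $2c$, at which the tape ends.
Player~1 sends her flow through the middle gate, and player~2 sends hers directly to $g$.

Flow that enters the tape at tape time $\xi\le8N$ finds a queue of at most $3\mu\xi$. It therefore reaches $g$ at a time
in $[a_g,a_g+S]$. By FIFO, the tape has then delivered exactly the flow that entered it by tape time $\xi$. We apply
Lemma~\ref{lem:gate}(i) at this time, using (ii) for the wires. Assume first that the address shares are exact.

\emph{Case 1: player~1 is obedient and $x_i=\beta$.} She has $pc$ in the address, hence at least $pc$ in the middle gate.
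The wires bring at least $pc$ of her flow to $g$, and at most $2(1-p)c$ of player~2's flow. Take $\xi=h_i-1$.
By~\eqref{eq:write}, we may use
\[
x=pc+\tfrac12pc+\mu,\qquad y=2(1-p)c+\tfrac12pc-\mu=2c-x .
\]
Her share in $g$ is at least $\frac34p+\frac1{32N}$.

\emph{Case 2: player~2 is obedient and $x_i\ne\beta$.} By (iii), player~1's volume in the middle gate is at most what she
sent into it from the address load. So the wires bring at most $pc$ of player~1's flow to $g$, and at least $2(1-p)c$ of
player~2's flow. Take $\xi=h_i$. By~\eqref{eq:read}, we may use
\[
x=2(1-p)c+\tfrac12pc,\qquad y=pc+\tfrac12pc=2c-x.
\]
Her share in $g$ is at least $1-\frac34p$.

In both cases, a shortfall in the address share lowers the bound by at most the same amount, so by at most $\delta$. Now
take the mean of $g$ and a signal that carries $1-\frac34p-\frac1{64N}$. In both cases the obedient player has share at
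least $\frac12+\frac1{128N}-\delta=\frac12+\delta$. After sharpening, the probe therefore carries the truth value of
``$x_i=\beta$''; in the two remaining cases this statement demands nothing. In the same way, if $x_i$ belongs to player~2,
the probe of tape $(2,1-\beta)$ carries the truth value of ``$x_i=\beta$''.

\begin{lemma}\label{lem:circuit}
From an instance of the formula game one can construct in polynomial time an acyclic network with the following property.
The player who has a winning strategy can secure a share of at least $1-2\delta$ in the last gate. To do so, she changes
her ratios finitely often, each time on the basis of the flow so far.
\end{lemma}
\begin{proof}
Let $(i,\beta)=\Phi(k,l)$. We compute four selector bits, one for each tape. The only selector equal to $1$ is that of
tape $(1,\beta)$ if $i$ is even, and that of tape $(2,1-\beta)$ if $i$ is odd. The last gate is the \textsc{or}, over the
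four tapes, of the \textsc{and} of selector and probe. Unselected probes carry some bit, which does not affect the result.
So the last gate carries $1$ if player~1 wins the play as the obedient player reads it, and $0$ otherwise. An obedient
player who follows a winning strategy thus has share at least $1-\delta$, less the omitted error of at most $\delta$.

The number $L$ of gates and $\log\bar c$ are polynomial. Hence $\eta$, $\Lambda$ and all transit times and capacities have
polynomially many bits. The network is acyclic because wires lead to later gates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For hardness, let the head of the last gate be the common destination, and put $H=b_L$ and $\epsilon=c_L/5$. The payoffs
are the players' volumes in its load, so their sum is at most $c_L$. By Lemma~\ref{lem:circuit}, the winner of the formula
game has a deviation worth $(1-2\delta)c_L$ against every strategy. In every $\epsilon$-equilibrium she therefore receives
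at least $(4/5-2\delta)c_L$, and the loser receives at most $(1/5+2\delta)c_L$. The reported payoff of player~1 thus
exceeds $c_L/2$ if and only if she is the winner.

For the upper bound, put $\Delta=\epsilon/C$. As $\ell=|V|$, this number has polynomially many bits, and the number
$K=\lceil H/\Delta\rceil$ of rounds is at most exponential. It suffices to compute and round the vector $\rho^*$ from the
proof of Theorem~\ref{thm:exist}. Depth-first backward induction stores one play, and one payoff vector for each of its
$nK$ moves. So it remains to evaluate a play in exponential space.

All cumulative flows of a play are piecewise linear, and we compute them exactly in topological order. At a node we add up
the arriving flows and distribute them according to the $K$ moves. On an edge the queue runs empty at most once per linear
piece of the inflow, so \eqref{eq:queue} and~\eqref{eq:fifo} turn $r$ pieces into at most $2r+1$ pieces. Each new
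breakpoint or value is given by an arithmetic formula in earlier ones, of size polynomial in $K$, $m$ and $n$. Each step
therefore multiplies the number of pieces and the bit lengths by at most a polynomial in $K$, $m$ and $n$. At most $2|V|$
such steps follow one another, so everything remains of exponential size.
\end{proof}

\section{Information on Exit Times}\label{sec:exit}

We now turn to the model in which Adamik and Sering posed the existence question.

\begin{theorem}\label{thm:exit}
For two-player games on acyclic networks with information on exit times, it is \EXPSPACE-hard to decide whether a Nash
equilibrium exists. It is even \EXPSPACE-hard to distinguish games with a Nash equilibrium from games without an
$(M/4)$-equilibrium, where $M$ is the largest possible total payoff.
\end{theorem}

We add a hidden game of matching pennies, which matters only if player~1 wins the formula game. If player~2 wins, two
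obstacles remain. Her strategy has no memory, so she stores the past in two private queues. Moreover, player~1 can still
get a little flow through the circuit, so player~2 cancels this gain by an equally large penalty.

\begin{proof}
We extend the network of Lemma~\ref{lem:circuit} by one more switch for each player, with bits $\beta_1$ and $\beta_2$.
Player~1's switch is gate $1$, player~2's switch is gate $2$, and their rails are gates $3$ to $6$. The last gate now
computes the \textsc{and} of the previous output and ``$\beta_1=\beta_2$''. Let $v$ be its head, and put $c=c_L$, $b=b_L$,
$H=2b$ and $\kappa=c/(10b)$. We add destinations $t_1$ and $t_2$, nodes $u$ and $u'$, and the following edges.
\[
\begin{array}{c|cccccccc}
 & s_2\to\text{tail of gate }L & vt_2 & vu & s_2u & ut_1 & s_1u' & s_2u' & u't_1\\\hline
\tau & 1/2 & b & 1 & 1 & b-2 & 1 & 1 & 1\\
\nu & c/b & c/b & c/b & c & c & \kappa & c & \kappa
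\end{array}
\]
Three further edges, of transit time $1$ and capacity $1/H$, lead from $s_2$ to a node without outgoing edges. Two of them
are \emph{registers} $A$ and $B$, and the third takes unused supply. We raise $d_1$ by $\kappa$ and $d_2$ by $c/b+2c+2$.
An obedient player treats the edges of the original network as before. The first edge in the table delivers at most $\eta$
by time $a_L+S$, so the analysis of the circuit remains valid.

All flow from the last load that is sent towards a destination arrives there in time. For $t_2$ this is clear. Flow sent
towards $t_1$ reaches $u$ by time $b+1$. The queue of $ut_1$ is then at most the volume that has come through $vu$, which
is at most $c$, so the flow waits at most one time unit. Conversely, flow that passes $v$ after time $b+1$ is late. Hence
$M\le c+\kappa H=6c/5$.

\emph{Case 1: player~1 wins the formula game.} Fix any pair of admissible strategies. The reading of $\beta_1$ is
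determined by time $b_1<a_2$. So player~2 has a deviation in which she is obedient and chooses $\beta_2\ne\beta_1$. It
earns her at least $(1-2\delta)c$.

Next let player~1 be obedient and follow her winning strategy, and compare her two choices of $\beta_1$. They differ only
in the wire that she uses behind gate $1$. These two wires have no queues and deliver nothing before time $a_3-b_1>b_2$.
Exchanging their flows therefore changes no exit time up to time $b_2$. Since player~2's strategy is admissible, she routes
the load of gate $2$ in the same way for both choices. So player~1 can choose $\beta_1=\beta_2$, which earns her at least
$(1-2\delta)c$.

The gains from these two deviations add up to at least $(2-4\delta)c-6c/5>3c/5\ge M/2$. Hence the profile is not an
$(M/4)$-equilibrium.

\emph{Case 2: player~2 wins the formula game.} We first express her obedient winning behavior as a function of
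$(\theta,T(\theta))$. She chooses $\beta_2=0$. Her other decisions depend only on player~1's bits $x_i$ with $i$ even.

During $[0,1)$ she sends flow at rate $1$ into each register. Its queue then stays positive until $H$, so its exit time is
$1+HF^+(\theta)$. This reveals the \emph{content} $F^+(\theta)-1$ of the register. Her own flow keeps tape $(1,1)$ working
at capacity, so the queue of this tape at tape time $\xi$ is $W_{1,1}(\xi)$. Its exit time is thus a constant plus
$\xi+W_{1,1}(\xi)/\mu$. For even $i$, let \emph{test $i$} be the condition $\xi+W_{1,1}(\xi)/\mu\ge2h_i$, which compares
this exit time with a constant. Put $\theta_i=h_i+2$ and $\zeta=\min\{1,\eta/\mu\}$.
\begin{itemize}
\item During $[\theta_i,\theta_i+\zeta)$ she sends flow at rate $4^{i-N}$ into $A$ whenever test $i$ holds.
\item During $[\theta_i+\zeta,\theta_i+2\zeta)$ she reads $x_i=1$ if the content of $A$ is at least $4^{i-N}\zeta/2$, and
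$x_i=0$ otherwise. She sends flow at rate $x_i2^{-i-1}$ into $B$.
\end{itemize}
Earlier tests have added less than $4^{i-N}\zeta/3$ to $A$. So if she reads $x_i=1$, the test held at some moment, and
$W_{1,1}(h_i)\ge\mu h_i-3\mu\zeta$. If she reads $x_i=0$, it failed at some moment, and $W_{1,1}(h_i)<\mu h_i$.
Thus~\eqref{eq:read} holds up to $3\eta$, which is absorbed by the omitted errors. From time $\theta_i+2\zeta<8i+9$ on,
$x_i$ is binary digit number $i+1$ of the content of $B$ divided by $\zeta$. She can therefore follow her winning strategy,
and player~1 has at most $2\delta c$ in the last load.

In addition, player~2 sends flow at the capacity rate into the first edge of the table and into $s_2u$, and she sends all
her flow at $v$ to $t_2$. The queue length $z(\theta)$ of $ut_1$ then equals the volume that player~1 has sent into this
edge. During $[b+2,b+3)$, player~2 sends a \emph{penalty} at rate $\min\{z(\theta),c/100\}$ into $s_2u'$. She does not use
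this edge at other times.

Apart from the penalty, her ratios are constant on the cells of a finite grid in $(\theta,T)$-space, where each cell is a
product of intervals $[\cdot,\cdot)$. The penalty rate is a Lipschitz function of $(\theta,T)$ on $[b+2,b+3)$ if we extend
it by $0$ to negative queue lengths. So her strategy is right-Lipschitz. It is also admissible. Indeed,
$(\theta,T(\theta))$ is continuous and non-decreasing, so it passes through finitely many cells and spends positive time
in each. The penalty does not influence any exit time that she uses. Hence the flow is determined cell by cell.

Consider any behavior of player~1 against this strategy. Let $r$ be the volume of her flow that arrives in time through
$ut_1$. This flow entered $ut_1$ by time $b+2$, so $r\le z(b+2)$ and $r\le2\delta c+c/b\le c/100$. As $z$ is
non-decreasing, the volume of the penalty lies between $r$ and $c/100$. The penalty enters $u't_1$ by time $b+4$ and waits
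at most $c/(100\kappa)=b/10$, so it leaves that edge before $H$. In total, at most $\kappa(H-2)$ leaves $u't_1$ by time
$H$. Therefore
\[
\rho_1\le r+\big(\kappa(H-2)-r\big)=\kappa(H-2).
\]
Player~1 attains this bound by always sending everything into $s_1u'$. The last gate then works at capacity from time
$1/2$ on, and its whole load belongs to player~2 and reaches $t_2$. No flow can reach that gate earlier, so player~2 has
the largest payoff that any flow could give her. This profile is a Nash equilibrium.

Since \EXPSPACE{} is closed under complement, the theorem follows.
\end{proof}

\section{Further Research}\label{sec:final}

Theorem~\ref{thm:exit} is only a lower bound, and we do not know whether the existence of exact equilibria with exit times
is decidable. The upper bound in Theorem~\ref{thm:main} does not cover networks with cycles, where our constant $C$ can be
doubly exponential in the input size. Both reductions rely on widely separated time scales. The complexity for
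polynomially bounded data is open, and so is the complexity of the existence question for exit times when all players
share their origin and destination.

The equilibria of Theorem~\ref{thm:exist} need to know who has deviated. For two players, and in symmetric games, a
player's own counts together with the total counts are enough. It would be useful to know whether they suffice in general,
since detectors on real roads do not tell providers apart. Finally, our equilibria rely on threats, and we have not shown
that they can be made subgame perfect.

\end{document}
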